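\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\title{Optimally Estimating Markov Chains from Noisy Aggregate Data\\ When Individuals Interact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to estimate individual transition probabilities from noisy population counts when individuals influence one another. The usual estimators assume independence and converge to the wrong matrix without it. We let the transition matrix be an unknown smooth function of the current composition of a population near a stable equilibrium. For a fixed number $S$ of states, we determine up to constant factors how many snapshots are needed to tell two such populations apart. A method of moments estimator attains this limit while knowing only the conditional mean of the noise. It follows that individual behavior is recoverable without independence, at a price that we determine sharply. With $N$ individuals and $S\ge3$, accuracy $\delta$ takes $\Theta(N/\delta^2)$ snapshots for a generic model. The interactions themselves take $\Theta(N^2/\delta^2)$, and the hardest models take $\Theta(N^{2S-2})$ at fixed accuracy. With $o(N)$ snapshots, even exact counts cannot distinguish an independent population from an interacting one whose members follow a different chain.
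\end{abstract}

\section{Introduction}

Many sciences model individuals but can only measure populations. Ecologists count birds without following them, election returns record totals, and mobility data are pooled before release. A standard model for such data has $N$ individuals moving among $S$ states according to a Markov chain. A noisy count of each state is reported at each of $T$ time steps in each of $K$ realizations. Bernstein and Sheldon (2016) asked when the transition probabilities can be recovered from these counts, and how much data that takes. They gave a consistent moment estimator, whose error in their experiments depended on the number $TK$ of snapshots and hardly at all on $N$.

That answer assumes that individuals ignore one another. But birds flock, voters imitate, and drivers avoid crowded roads. If a large count today predicts a large count tomorrow, individuals may be staying where they are, or they may be moving toward the crowd. Confusing the two is a dynamic form of the ecological fallacy (Robinson, 1950) and is related to the reflection problem (Manski, 1993). We ask the same two questions without independence. The transition matrix may depend in an unknown way on the current counts, and the goal is still to learn what an individual does.

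Earlier work falls into two groups. The first assumes independence. It includes conditional least squares (CLS) (Miller, 1952; van der Plas, 1983), collective graphical models (Sheldon and Dietterich, 2011; Singh et al., 2020), and recent methods based on count distributions or optimal transport (Carrizo Vergara et al., 2025; Mascherpa et al., 2025). The second allows interactions in special models. Glaeser et al.\ (1996) and Graham (2008) measure social interactions through excess variance. Closest to us are Vanegas et al.\ (2024) and Requadt and Li (2026). They study two-state chains whose transitions depend on their sum, in discrete and continuous time respectively, and establish identifiability and likelihood methods for a fixed number of chains. We know of no earlier result that determines how the amount of data must grow with the size of an interacting population.

Our approach starts from the fact that the $k$th conditional cumulant of the next counts encodes the $k$th moment of the rows of the transition matrix. Interactions can make the first two cumulants misleading. The higher cumulants identify the rows, but they fade as $N$ grows. They are also hard to see through unknown noise, which corrupts every statistic that uses the same snapshot twice. We get around this by replacing powers of the present counts with products of future observations, calibrated against past observations.

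Our main contribution is an explicit distance between models that measures what aggregate data reveal (Theorem~\ref{thm:main}). One estimator is accurate to order $(TK)^{-1/2}$ in this distance under unknown noise, and no procedure resolves smaller distances even from exact counts. Theorems~\ref{thm:upper} and~\ref{thm:lower} then give matching upper and lower bounds for accuracy $\delta$:
\begin{center}
\begin{tabular}{lll}
\hline
Target & Condition & Snapshots $TK$\\
\hline
Transition matrix & invertible, $S\ge3$ & $N/\delta^2+\min\{N/g^2,N^2\}$\\
Its $j$th derivative, $j\ge1$ & matrix invertible, $S\ge3$ & $N^{j+1}/\delta^2$\\
Transition matrix & worst case, small fixed $\delta$ & $N^{2S-2}$\\
\hline
\end{tabular}
\end{center}
Here $g$ is the smallest difference between two equilibrium state frequencies. The bounds cover sample sizes up to order $N^r$ for models with $r+1$ bounded derivatives. In the first two rows the lower bound holds at every such model.

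Several ideas have precedents. Rates governed by the first unmatched moment occur in multi-reference alignment (Bandeira et al., 2020) and Gaussian mixtures (Wu and Yang, 2020). Moment matching for sums of categorical variables was studied by Roos (2002) and Diakonikolas et al.\ (2016). Using other observations to reach a hidden variable is familiar from measurement error models (Hu and Schennach, 2008) and spectral learning (Hsu et al., 2012).

We set up the model (Section~\ref{sec:model}), relate its moments to individual behavior (Section~\ref{sec:moments}), build the estimator (Section~\ref{sec:noise}), and prove the upper and lower bounds (Section~\ref{sec:theory}). The longer proofs are in the appendix.

\section{Model and Problem Statement}\label{sec:model}

Let $n_t$ be the vector of state counts at time $t$. The \emph{composition} $u_t=n_t/N$ lies in the probability simplex $\Delta\subset\mathbb R^S$, where $S\ge2$. A \emph{model} assigns to each $u\in\Delta$ a stochastic matrix $P(u)$ with rows $P_i(u)$. Given the past, individuals move independently, and one in state $i$ draws its next state from $P_i(u_t)$. Every Markov population of interchangeable individuals who move independently given the present has this form. Constant $P$ is the case of no interaction.

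We use the first $S-1$ entries as coordinates on $\Delta$. We write $|\cdot|$ for the Euclidean norm of the entries of a tensor or the coefficients of a polynomial, and $\|\cdot\|_m$ for the $L^m$ norm of a random variable.

\textbf{Equilibrium.} The expected next composition is $F(u)=\sum_i u_iP_i(u)$. Fix an integer $r\ge2S$ and a constant $L\ge2$. The class $\cM_L$ consists of the models that satisfy three conditions.
\begin{enumerate}
\item[(A1)] All entries of $P(u)$ are at least $1/L$, and the derivatives of $P$ of orders up to $r+1$ are bounded by $L$.
\item[(A2)] There is an equilibrium $\pi\in\Delta$ such that the iterates of $F$ satisfy $|F^t(u)-\pi|\le L(1-1/L)^t|u-\pi|$ for all $u$ and $t$.
\item[(A3)] The Jacobian $\nabla F(\pi)$ has an inverse of norm at most $L$.
\end{enumerate}
Condition (A3) is used only to remove noise. Every constant, positive, invertible $P$ belongs to some $\cM_L$. Put
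\[
\eps=N^{-1/2},\qquad \eta=(TK)^{-1/2}+\eps^r .
\]
Positive constants $c,C$, and those in $O(\cdot)$, depend only on $S,r,L$ and may change from line to line. We assume $N,T\ge C$.

The initial law is unknown and satisfies $\|u_1-\pi\|_m\le Lm\eps$ for all $m\ge1$. Appendix~\ref{app:loc} shows that the stationary law qualifies after enlarging $L$, and that
\begin{equation}\label{eq:loc}
\|u_t-\pi\|_m\le Cm\eps\quad\text{for all }t,m,\qquad
|u-\pi|\le C|F(u)-u|\quad\text{for all }u\in\Delta .
\end{equation}

\textbf{Noise.} Given the counts, the observations $y_1,\dots,y_T$ are independent, and the law of $y_t$ depends on the counts only through $n_t$. Following Bernstein and Sheldon, we assume $\E[y_t\mid n_t]=An_t$ for a known invertible matrix $A$. We also assume $\|A^{-1}y_t-n_t\|_m\le Lm\sqrt N$ for all $m\ge1$, conditionally on any $n_t$. The noise law is otherwise unknown. This covers exact counts, binomial and Poisson sampling at fixed detection rates, and Gaussian or Laplace noise of variance $O(N)$.

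\textbf{Goal.} We know $N$ and observe $K$ independent realizations. The main target is $P(\pi)$. By \eqref{eq:loc}, this is the matrix that each individual follows, up to fluctuations of order $\eps$. The derivatives $\nabla^jP(\pi)$ describe how individuals respond to one another.

\section{Method of Moments}\label{sec:moments}

Define the \emph{row moments} of a model by
\[
M_k(u)=\sum_{i=1}^S u_i\,P_i(u)^{\otimes k}.
\]
Thus $M_1=F$ and $M_2=P^\top\diag(u)P$. A prime will denote the corresponding object for a second model $P'$.

\begin{proposition}\label{prop:cumulants}
Given $u_t=u$, the $k$th cumulant tensor of $n_{t+1}$ is $NV_k(u)$, where $V_k$ is a fixed linear function of $M_1,\dots,M_k$. Conversely, $M_k$ is a fixed linear function of $V_1,\dots,V_k$.
\end{proposition}
\begin{proof}
For small $w\in\mathbb C^S$, conditional independence gives
\begin{equation}\label{eq:pgf}
\log\E\Big[\prod_j(1+w_j)^{n_{t+1}(j)}\,\Big|\,u_t=u\Big]
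=N\sum_iu_i\log(1+P_i(u)\cdot w)
=N\sum_{k\ge1}\frac{(-1)^{k-1}}k\langle M_k(u),w^{\otimes k}\rangle .
\end{equation}
The substitution $w_j=e^{\theta_j}-1$ produces the cumulant generating function. Both it and its inverse act triangularly on Taylor coefficients.
\end{proof}

\subsection{Second Moments Are Not Enough}\label{sec:rotation}

Let $S\ge3$. Let $W$ be the antisymmetric matrix with $W_{12}=W_{23}=W_{31}=1$ and zeros outside the first three rows and columns. Put
\[
G(u)=u_1u_2u_3\,\diag(u)^{-1}W,
\]
which is a polynomial in $u$. Then $G\mathbf 1=0$, $u^\top G=0$, and $\diag(u)G$ is antisymmetric. For every real $\theta$, the matrix $R=e^{\theta G(u)}$ therefore satisfies
\begin{equation}\label{eq:rotation}
R\mathbf 1=\mathbf 1,\qquad u^\top R=u^\top,\qquad R^\top\diag(u)R=\diag(u).
\end{equation}
Replacing $P$ by $RP$ preserves row sums, $M_1$ and $M_2$. For small $\theta$ it also preserves positivity.

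\textbf{Example: Inconsistency of existing estimators.} Start from a constant, positive, invertible $P$, and let individuals follow $e^{\theta G(u)}P$. The conditional mean and covariance of $n_{t+1}$ are the same linear functions of $n_t$ as in the independent population. Hence all stationary first and second moments agree. With exact counts, CLS and the estimator of Bernstein and Sheldon both converge to $P$, although the individual transition matrix is $e^{\theta G(\pi)}P$.

\subsection{Recovering the Rows}

Higher row moments determine the rows as an unordered weighted set. The weights $u_i$ then show which row belongs to which state. Define
\[
\gap(u)=\min_{i\ne j}|u_i-u_j|,\qquad
\gamma(u)=\min\big\{|s\cdot u|:s\in\{-1,0,1\}^S,\ s\ne0\big\}.
\]
Note that $\gamma(u)\le\gap(u)$. Part (a) below adapts the interpolation argument of Wu and Yang (2020). Part (b) is a form of the standard uniqueness argument for tensor decomposition (see Anandkumar et al., 2014).

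\begin{proposition}\label{prop:rows}
Fix $u\in\Delta$ with $\gamma(u)>0$, and stochastic matrices $P,P'$.
\begin{enumerate}
\item[(a)] If $|M_k-M'_k|\le\rho$ for all $k\le2S-1$, then $|P-P'|\le C(\rho/\gamma(u))^{1/(2S-1)}$.
\item[(b)] Suppose $\min_iu_i\ge1/(2L)$ and $|P^{-1}|\le2L$. If $|M_k-M'_k|\le\rho\le c\gap(u)$ for $k=2,3$, then $|P-P'|\le C\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $\delta=|P_{il}-P'_{il}|>0$ be the largest entrywise difference. Between these two entries lies an open interval of length $\delta/(2S)$ that contains no entry of column $l$ of either matrix. Take a smooth $f$ that equals $0$ to its left and $1$ to its right, with $|f^{(m)}|\le C\delta^{-m}$ for $m\le2S-1$.

Interpolate $f$ at the at most $2S$ distinct entries of these two columns. By Newton's formula, the interpolant has degree at most $2S-1$ and coefficients $O(\delta^{1-2S})$. Therefore
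\[
\gamma(u)\le\Big|\sum_au_a\big(f(P_{al})-f(P'_{al})\big)\Big|\le C\delta^{1-2S}\rho .
\]
The first inequality holds because the differences lie in $\{-1,0,1\}$ and the one for $a=i$ is nonzero.

(b) Put $R=P'P^{-1}$ and $D=\diag(u)$. Then $|R|\le C$ and $R\mathbf 1=\mathbf 1$. Applying $P^{-1}$ to every index of the row moments gives, for each $l$,
\[
R^\top DR=D+O(\rho),\qquad R^\top D\diag(Re_l)R=u_le_le_l^\top+O(\rho).
\]
The first identity bounds $R^{-1}$. Multiplying the second by $(R^\top DR)^{-1}$ gives $R^{-1}\diag(Re_l)R=e_le_l^\top+O(\rho)$. Multiplying by $R$ then gives $R_{il}R_{ij}=O(\rho)$ for $j\ne l$.

Each row of $R$ sums to one and so has an entry at least $1/S$. Thus row $i$ is within $O(\rho)$ of a coordinate vector $e_{\tau(i)}$. Since $R^{-1}$ is bounded, $\tau$ is a permutation. The first identity now yields $|u_i-u_{\tau(i)}|\le C\rho<\gap(u)$. Hence $\tau$ is the identity and $R=I+O(\rho)$.
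\end{proof}

\section{Noisy Observations}\label{sec:noise}

Bernstein and Sheldon observed that products of observations at different times are unbiased for the corresponding products of counts. We need more, namely high conditional moments as functions of an unobserved present state. This section obtains them from products at different times alone.

\textbf{Rescaling.} Fix a point $\bar u$ with $|\bar u-\pi|\le C\eps$. Keeping the first $S-1$ coordinates, put
\[
\xi_t=(u_t-\bar u)/\eps,\qquad z_t=(A^{-1}y_t/N-\bar u)/\eps .
\]
Both have bounded moments of each fixed order. Given $\xi_t=\xi$, with $u=\bar u+\eps\xi$, the cumulants of $\xi_{t+1}$ are
\begin{equation}\label{eq:kappa}
\kappa_1(\xi)=(F(u)-\bar u)/\eps,\qquad \kappa_k(\xi)=\eps^{k-2}V_k(u)\quad(k\ge2).
\end{equation}
Dropping the last coordinate loses nothing, because the counts sum to $N$.

Define $\tilde\kappa_k$ by replacing $F$ and $V_k$ in \eqref{eq:kappa} with their Taylor polynomials of degree $r$ at $\bar u$. Then $|\tilde\kappa_k-\kappa_k|\le C\eps^r|\xi|^{r+1}$. Let $\cE$ be the linear operator on polynomials that sends $\xi^\beta$ to the moment of order $\beta$ computed from the $\tilde\kappa_k$ by the moment--cumulant formula. For $p$ of bounded degree,
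\begin{equation}\label{eq:onestep}
\E[p(\xi_{t+1})\mid\xi_t]=\cE p(\xi_t)+O\big(|p|\,\eps^r(1+|\xi_t|)^C\big).
\end{equation}

\textbf{Statistics that noise does not bias.} Call a polynomial $\phi$ in vector variables $\zeta_0,\zeta_1,\dots$ \emph{multi-affine} if it is affine in each $\zeta_s$ separately. Write $\phi[t]=\phi(z_t,z_{t+1},\dots)$. Define a linear map $\Gamma$ from multi-affine polynomials to polynomials in $\xi$ by
\[
\Gamma\big(a_0(\zeta_0)a_1(\zeta_1)\cdots a_m(\zeta_m)\big)=a_0\,\cE\big(a_1\,\cE(\cdots\cE a_m)\big)
\]
for affine $a_s$. Let $\cF_t$ be generated by $n_1,\dots,n_t$ and $y_1,\dots,y_{t-1}$. Averaging over the noise replaces each $z_s$ by $\xi_s$, so repeated use of \eqref{eq:onestep} gives
\begin{equation}\label{eq:Gamma}
\E\big[\phi[t]\mid\cF_t\big]=\Gamma\phi(\xi_t)+O\big(|\phi|\,\eps^r(1+|\xi_t|)^C\big).
\end{equation}

Put $D_1=2S-1+r$ and $D_2=D_1+r$. Let $\cU$ be the space of multi-affine polynomials in $\zeta_1,\dots,\zeta_{D_2}$, and let $\cV$ be the space of those in $\zeta_0,\dots,\zeta_{D_2+1}$. Let $\sigma$ replace each $\zeta_s$ by $\zeta_{s+1}$. For $\phi\in\cU$, the definition of $\Gamma$ gives
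\begin{equation}\label{eq:rules}
\Gamma(\zeta_0(j)\phi)=\xi(j)\,\Gamma\phi,\qquad \Gamma(\sigma\phi)=\cE\Gamma\phi .
\end{equation}
The next proposition says that every power of the present state has a proxy built from strictly later observations.

\begin{proposition}\label{prop:proxy}
For every monomial $\xi^\alpha$ of degree at most $D_1$ there is $\phi\in\cU$ with $|\phi|\le C$ and $|\Gamma\phi-\xi^\alpha|\le C\eps^r$.
\end{proposition}

These proxies depend on the unknown model, and we use the past to find them. For $\phi\in\cV$, the degree of $\Gamma\phi$ is at most $q=(r+1)^{D_2+2}$. Let $h_t$ be the vector of all multi-affine monomials in $z_{t-2q},\dots,z_{t-1}$, including the constant. Let $\hat\E$ average over all realizations and all $t$ with $2q+2\le t\le T-D_2-1$. The seminorm
\[
\|\phi\|_*=\big|\hat\E\big[h_t\,\phi[t]\big]\big|
\]
is computable from the data, and it measures the size of $\Gamma\phi$.

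\begin{proposition}\label{prop:instrument}
With probability at least $0.95$, all $\phi\in\cV$ satisfy
\[
c|\Gamma\phi|-C\eta|\phi|\le\|\phi\|_*\le C|\Gamma\phi|+C\eta|\phi| .
\]
\end{proposition}

These two propositions are proved in Appendices~\ref{app:proxy} and~\ref{app:instrument}.

\subsection{The Complete Estimator}

\noindent\textbf{Algorithm 1: Method of moments for interacting individuals.}
\begin{enumerate}
\item \emph{Center.} Take the coordinates of $\bar u$ from $A^{-1}y_1/N$ in the first realization. Form the $z_t$ and $\|\cdot\|_*$.
\item \emph{Learn the proxies.} Set $\phi_0=1$. Go through the other multi-indices $\alpha$ of degree at most $D_1$ in order of degree. For each, choose $j$ with $\alpha_j>0$ and let $\phi_\alpha$ minimize
\[
\|\zeta_0(j)\phi_{\alpha-e_j}-\phi\|_*+\eta|\phi|\qquad\text{over }\phi\in\cU .
\]
\item \emph{Estimate conditional moments.} For each $\beta$ of degree between $1$ and $2S-1$, set $\hat m_\beta(\xi)=\sum_\alpha a_\alpha\xi^\alpha$, where $a$ minimizes
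\[
\Big\|\sigma\phi_\beta-\sum_\alpha a_\alpha\phi_\alpha\Big\|_*+\eta|a| .
\]
\item \emph{Estimate row moments.} For $u=\bar u+\eps\xi$ with $|\xi|\le1$, convert the moments $\hat m_\beta(\xi)$ to cumulants. Use \eqref{eq:kappa} and Proposition~\ref{prop:cumulants} to obtain $\hat M_k(u)$ for $k\le2S-1$.
\item \emph{Fit.} Return a model $\hat P\in\cM_L$ whose row moments $M^{\hat P}_k$ minimize, to within $\eta$, the maximum over these $u$ and $k$ of $\eps^{k-2}|M^{\hat P}_k(u)-\hat M_k(u)|$. Let $\hat\pi$ be its equilibrium.
\end{enumerate}
If the ball in Step 4 is not contained in $\Delta$, return any model. A search over a finite net of $\cM_L$ suffices in Step 5.

\begin{proposition}\label{prop:denoise}
With probability at least $0.9$, we have $|\bar u-\pi|\le C\eps$, and $\eps^{k-2}|\hat M_k(u)-M_k(u)|\le C\eta$ for all $u$ and $k$ in Step 4.
\end{proposition}
\begin{proof}
With probability at least $0.99$, both $\bar u$ and the initial composition of the first realization are within $C\eps$ of $\pi$. Condition on any first count and first observation with this property. That observation is never used again, and \eqref{eq:loc} still holds. We may therefore treat $\bar u$ as fixed and work on the event of Proposition~\ref{prop:instrument}.

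We claim that $|\phi_\alpha|\le C$ and $|\Gamma\phi_\alpha-\xi^\alpha|\le C\eta$. This holds for $\alpha=0$. If it holds for $\alpha-e_j$, then \eqref{eq:rules} gives $\Gamma(\zeta_0(j)\phi_{\alpha-e_j})=\xi^\alpha+O(\eta)$. The proxy of Proposition~\ref{prop:proxy} then has objective value $O(\eta)$ in Step 2, and so does the minimizer. The penalty term gives $|\phi_\alpha|\le C$, and the lower bound in Proposition~\ref{prop:instrument} gives the rest of the claim.

In Step 3, the claim and \eqref{eq:rules} imply
\[
\Gamma\Big(\sigma\phi_\beta-\sum_\alpha a_\alpha\phi_\alpha\Big)=\cE\xi^\beta-\sum_\alpha a_\alpha\xi^\alpha+O\big(\eta(1+|a|)\big).
\]
The coefficients of $\cE\xi^\beta$ are bounded, and those of degree above $D_1$ are $O(\eps^r)$; see \eqref{eq:grading}. Its remaining coefficients give a choice of $a$ with objective value $O(\eta)$. As before, the minimizer is bounded and $|\hat m_\beta-\cE\xi^\beta|\le C\eta$.

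Cumulants are polynomials in moments. The estimated cumulants are therefore within $C\eta$ of $\tilde\kappa_k$, and hence of $\kappa_k$, for $|\xi|\le1$. Undoing the scaling in \eqref{eq:kappa} proves the result.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

For a model $P$ with equilibrium $\pi$ and any other model $P'$, define
\[
d(P,P')=\max_{1\le k\le2S-1}\ \max_{0\le j\le r}\ N^{1-(k+j)/2}\,\big|\nabla^j(M_k-M'_k)(\pi)\big| .
\]
We first show that $d$ governs what can be learned, and then translate it into rates.

We use two consequences of Taylor's theorem. First, for $P,P'\in\cM_L$, $u\in\Delta$ and $k\le2S-1$,
\begin{equation}\label{eq:taylor1}
\eps^{k-2}|M_k(u)-M'_k(u)|\le C\big(d(P,P')+\eps^r\big)\big(1+|u-\pi|/\eps\big)^{r+1}.
\end{equation}
Second, let $f$ have bounded derivatives up to order $r+1$, and let $B$ be a ball of radius at least $c\eps$ lying within $C\eps$ of $\pi$. Equivalence of norms on polynomials of degree at most $r$ gives
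\begin{equation}\label{eq:taylor2}
\max_{j\le r}\eps^j|\nabla^jf(\pi)|\le C\sup_B|f|+C\eps^{r+1}.
\end{equation}

\paragraph{What the Counts Reveal}
The lower bound rests on the following comparison, proved in Appendix~\ref{app:compare}. Write $H^2(Q,Q')=\sum_n(\sqrt{Q(n)}-\sqrt{Q'(n)})^2$.

\begin{proposition}\label{prop:compare}
Let $Q,Q'$ be the laws of $n_{t+1}$ given $u_t=u$ under $P,P'\in\cM_L$. Then
\[
H^2(Q,Q')\le C\max_{k\le2S-1}N^{2-k}|M_k(u)-M'_k(u)|^2+CN^{-r}.
\]
\end{proposition}

\begin{theorem}\label{thm:main}
Let $P\in\cM_L$.
\begin{enumerate}
\item[(a)] With probability at least $0.9$, Algorithm 1 returns a model with $d(P,\hat P)\le C\eta$.
\item[(b)] Let $P'\in\cM_L$ be run with the same initial law and noise as $P$, with exact counts allowed. If $TK\,\big(d(P,P')^2+N^{-r}\big)\le c$, then the two laws of the data are within $0.1$ in total variation.
\end{enumerate}
\end{theorem}
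\begin{proof}
(a) On the event of Proposition~\ref{prop:denoise}, the true model has objective value $O(\eta)$ in Step 5. Hence $\eps^{k-2}|M_k^{\hat P}-M_k|\le C\eta$ on the ball of Step 4. Apply \eqref{eq:taylor2}.

(b) Noise cannot increase total variation, so assume the counts are exact. Let $Z$ be the sum of the one-step quantities $H^2(Q,Q')$, evaluated at $u_t$, over all transitions in all realizations. Proposition~\ref{prop:compare}, \eqref{eq:taylor1} and \eqref{eq:loc} give
\[
\E_PZ\le C\,TK\,\big(d(P,P')^2+N^{-r}\big)\le10^{-5}
\]
when $c$ is small. We finish with a standard stopping argument (compare Jacod and Shiryaev, 2003, Chapter V).

Put $a=10^{-3}$ and generate the realizations in sequence. Define a third process that follows $P'$ while the running sum defining $Z$, including the current transition, is at most $a$. It follows $P$ afterward. One step has Hellinger affinity $1-H^2/2$, so backward induction shows that this process has affinity at least $1-a/2$ with the $P$ process. They are therefore within $\sqrt a$ in total variation.

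The third process and the $P'$ process give the same probability to each path with $Z\le a$. Their distance is thus at most the third process's probability of $Z>a$, which is at most $\sqrt a+\E_PZ/a$. The total is at most $2\sqrt a+0.01<0.1$.
\end{proof}

Part (a) also gives a test between two models: accept $P$ when $d(P,\hat P)\le C\eta$. If both $P$ and $P'$ pass, then their equilibria are within $C\eps$ by \eqref{eq:loc}, and $d(P,P')=O(\eta)$ by \eqref{eq:taylor1} and \eqref{eq:taylor2}. So whenever $C\eps^r\le d(P,P')\le c$, the number of snapshots needed to tell the models apart is of order $d(P,P')^{-2}$. Unknown noise costs only a constant factor.

The terms of $d$ with $k+j=2$ carry no power of $N$. Thus the aggregate response $\nabla F(\pi)$ and the matrix $M_2(\pi)$ are learned at a rate free of $N$. The transition matrix is more expensive.

\paragraph{Convergence Rates}
Call a model \emph{regular} if $|P(\pi)^{-1}|\le L$, and write $g=\gap(\pi)$.

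\begin{theorem}\label{thm:upper}
Let $P\in\cM_L$. With probability at least $0.9$, the output of Algorithm 1 satisfies both of the following.
\begin{enumerate}
\item[(a)] With no further condition, $|\hat P(\hat\pi)-P(\pi)|\le C\,(N^{S-1}\eta)^{1/(2S-1)}$.
\item[(b)] If $P$ is regular and $TK\ge C\min\{N/g^2,N^2\}$, then for $0\le j\le r$,
\[
|\nabla^j\hat P(\hat\pi)-\nabla^jP(\pi)|\le C\,N^{(j+1)/2}\eta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Work on the event $d(P,\hat P)\le C\eta$. The second bound in \eqref{eq:loc}, applied to $\hat P$ at $u=\pi$, gives $|\hat\pi-\pi|\le C\eps\eta$. It therefore suffices to prove both bounds with $\hat P$ evaluated at $\pi$.

The zeros of $\gamma$ lie on at most $3^S$ hyperplanes. By comparing volumes, the $\eps$-ball around $\pi$ contains a ball $B$ of radius $c\eps$ at distance at least $c\eps$ from all of them. On $B$ we have
\[
\gamma(u)\ge c\eps,\qquad \gap(u)\ge\max\{c\eps,\,g-C\eps\}\ge c(g+\eps),\qquad |M_k^{\hat P}(u)-M_k(u)|\le C\eta\eps^{2-k},
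\]
the last by \eqref{eq:taylor1}. Proposition~\ref{prop:rows}(a), with $\rho=C\eta\eps^{3-2S}$, gives the bound in (a) throughout $B$. Then \eqref{eq:taylor2} transfers it to $\pi$.

Under the hypotheses of (b), $|P(u)^{-1}|\le2L$ and $\min_iu_i\ge1/(2L)$ on $B$. The sample size condition makes $\rho=C\eta/\eps$ at most $c\gap(u)$. Proposition~\ref{prop:rows}(b) gives $|\hat P-P|\le C\eta/\eps$ on $B$, and \eqref{eq:taylor2} finishes the proof.
\end{proof}

\paragraph{Optimality}
Call two models \emph{indistinguishable} if they have the same map $F$ and, from every common admissible initial law, their exact counts are within $0.1$ in total variation. If their targets differ by more than $2\delta$, no estimator has accuracy $\delta$ with probability $0.9$ under both.

\begin{theorem}\label{thm:lower}
There is a constant $L'$, depending only on $S,r,L$, for which the following hold.
\begin{enumerate}
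\item[(a)] Let $S\ge3$, $0\le j\le r$ and $0<\delta\le c$. For every regular $P\in\cM_L$ there is a regular $P'\in\cM_{L'}$ with $|\nabla^j(P-P')(\pi)|>2\delta$ that is indistinguishable from $P$ when $TK\le c\min\{N^{j+1}/\delta^2,N^r\}$.
\item[(b)] For every regular $P\in\cM_L$ with $g\le c$ there is a regular $P'\in\cM_{L'}$ with $|P(\pi)-P'(\pi)|\ge c$ that is indistinguishable from $P$ when $TK\le c\min\{N/g^2,N^2\}$.
\item[(c)] There are $P,P'\in\cM_{L'}$ with $|P(\pi)-P'(\pi)|\ge c$ that are indistinguishable when $TK\le cN^{2S-2}$.
\end{enumerate}
Regularity of $P'$ is understood with the constant $L'$.
\end{theorem}
\begin{proof}
In each case we construct the models and bound $d(P,P')$. Theorem~\ref{thm:main}(b), applied in $\cM_{L'}$, then gives the claim. Conditions (A2) and (A3) depend only on $F$.

(a) \emph{Rotate three rows.} Set $P'(u)=\exp\big(\theta(u_1-\pi_1)^jG(u)\big)P(u)$ with $0<\theta\le c$. This satisfies (A1) with a larger constant and is regular. By \eqref{eq:rotation} it has the same $M_1$ and $M_2$ as $P$.

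The difference $P'-P$ is $\theta(u_1-\pi_1)^j$ times a function with bounded derivatives, whose value at $\pi$ is $G(\pi)P(\pi)+O(\theta)$. Regularity gives $|G(\pi)P(\pi)|\ge c$, so $|\nabla^j(P-P')(\pi)|\ge c\theta$. Only terms with $k\ge3$ and at least $j$ derivatives contribute to $d$. Hence $d(P,P')\le C\theta\eps^{j+1}$. Take $\theta=C\delta$.

(b) \emph{Reflect two rows.} Relabel so that $|\pi_1-\pi_2|=g$, and put $\lambda=(u_1-u_2)/(u_1+u_2)$. Define $\tilde P$ by
\[
\tilde P_1=P_2+\lambda(P_1-P_2),\qquad \tilde P_2=P_1+\lambda(P_1-P_2),
\]
leaving the other rows unchanged. This preserves the $u$-weighted mean of the two rows and negates their difference, so it preserves $M_1$ and $M_2$. Let $\chi:\Delta\to[0,1]$ be a smooth cutoff that equals $1$ near $\pi$ and vanishes outside a ball of small constant radius. Set $P'=(1-\chi)P+\chi\tilde P$.

Then $F'=F$. Condition (A1) holds with a larger constant because $\lambda$ is small on the support of $\chi$. The row operation is bounded and has determinant $-1$, so $P'$ is regular. At $\pi$, the difference $P'_1-P_1=(\lambda-1)(P_1-P_2)$ has norm at least $c$ by regularity.

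At $\pi$, the two rows are exchanged up to $O(g)$ and their weights differ by $g$. Thus $M_k(\pi)-M'_k(\pi)=O(g)$. The first two row moments agree near $\pi$, so $d(P,P')\le C\eps(g+\eps)$.

(c) \emph{Place the rows at quadrature nodes.} We use the $S$-point Gauss--Lobatto rule (Davis and Rabinowitz, 1984). It provides nodes $-1=x_1<\dots<x_S=1$ and weights $\lambda_i>0$ with $\sum_i\lambda_ip(x_i)=\int_{-1}^1p$ for all polynomials $p$ of degree at most $2S-3$.

Let $\pi$ be uniform, let $\tau$ exchange $1$ and $S$, and put $\theta=u_1-u_S$. We allow the interior nodes and all the weights to vary with $u$ near $\pi$, and define
\[
x'_{\tau(i)}=x_i-\theta\lambda_i/u_{\tau(i)} .
\]
For a polynomial $f$ with derivative $p$,
\[
\sum_iu_if(x'_i)-\sum_iu_if(x_i)
=\theta\Big[\int_{-1}^1p-\sum_i\lambda_i\int_0^1p\big(x_i-s\theta\lambda_i/u_{\tau(i)}\big)\,ds\Big].
\]
Require the bracket to vanish for all $p$ of degree at most $2S-3$. These are $2S-2$ smooth equations in the $2S-2$ unknowns $\lambda_1,\dots,\lambda_S,x_2,\dots,x_{S-1}$. At $u=\pi$ the Gauss--Lobatto rule solves them.

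Up to sign, the columns of the Jacobian there are the functionals $p\mapsto p(x_i)$ at all nodes and $p\mapsto\lambda_i\frac{dp}{dx}(x_i)$ at interior nodes. They are independent by Hermite interpolation. The implicit function theorem therefore gives smooth $x(u),x'(u)$ near $\pi$ with
\[
\sum_iu_ix_i(u)^k=\sum_iu_ix'_i(u)^k\qquad(k\le2S-2).
\]

Let $\bar x(u)$ be the common mean. Let $\chi$ be a smooth cutoff supported in this neighborhood and equal to $1$ near $\pi$. Let $v$ be a small fixed nonzero multiple of $e_1-e_2$. Set
\[
P_i(u)=\tfrac12(u+\pi)+\chi(u)\big(x_i(u)-\bar x(u)\big)v,
\]
and define $P'$ in the same way from $x'$. Both models have $F(u)=(u+\pi)/2$ and belong to $\cM_{L'}$. Their row moments agree identically through order $2S-2$.

At $\pi$, the two matrices differ by exchanging two equally weighted rows. So $M_{2S-1}(\pi)=M'_{2S-1}(\pi)$, while $P'_1(\pi)-P_1(\pi)=2v$. Only terms with $k=2S-1$ and $j\ge1$ remain in $d$, which gives $d(P,P')\le C\eps^{2S-2}$.
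\end{proof}

Theorem~\ref{thm:upper} holds for every $L$, including $L'$, so the two theorems establish the table in the introduction. When $g>c$, the term $N/g^2$ is already covered by Theorem~\ref{thm:lower}(a).

Taking $P$ constant in Theorem~\ref{thm:lower}(a) shows what the independence assumption contributes. With fewer than $cN$ snapshots, the data cannot rule out an interaction that changes the answer by a constant. With $CN/\delta^2$ snapshots, a regular model with separated state frequencies is learned to accuracy $\delta$ without the assumption.

\textbf{Scope.} The results are sharp in $N$, $TK$ and $g$ for fixed $S$, and in $\delta$ for regular models with $S\ge3$. We have not optimized the dependence on $S$ or the exponent $1/(2S-1)$ in Theorem~\ref{thm:upper}(a), and we make no claim that Algorithm 1 is practical. The lower bounds use a common initial law, which may be the stationary law of either model. Interaction through a sparse network and unobserved common shocks lie outside the model.

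\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 15, 2014.
\item A. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Mathematical Statistics and Learning}, 2, 2020.
\item G. Bernstein and D. Sheldon. Consistently estimating Markov chains with noisy aggregate data. \emph{AISTATS}, 2016.
\item R. Carrizo Vergara, M. K\'ery, and T. Hefley. The evolving categories multinomial distribution: introduction with applications to movement ecology and vote transfer. arXiv:2505.20151, 2025.
\item P. Davis and P. Rabinowitz. \emph{Methods of Numerical Integration}. Academic Press, 2nd edition, 1984.
\item I. Diakonikolas, D. Kane, and A. Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. \emph{STOC}, 2016.
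\item E. Glaeser, B. Sacerdote, and J. Scheinkman. Crime and social interactions. \emph{Quarterly Journal of Economics}, 111, 1996.
\item B. Graham. Identifying social interactions through conditional variance restrictions. \emph{Econometrica}, 76, 2008.
\item D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. \emph{Journal of Computer and System Sciences}, 78, 2012.
\item Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76, 2008.
\item J. Jacod and A. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, 2nd edition, 2003.
\item C. Manski. Identification of endogenous social effects: the reflection problem. \emph{Review of Economic Studies}, 60, 1993.
\item M. Mascherpa, A. Ringh, A. Taghvaei, and J. Karlsson. A convex approach for Markov chain estimation from aggregate data via inverse optimal transport. arXiv:2511.16458, 2025.
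\item G. Miller. Finite Markov processes in psychology. \emph{Psychometrika}, 17, 1952.
\item R. Requadt and H. Li. Inferring cooperativity from pooled measurements. arXiv:2607.03088, 2026.
\item W. Robinson. Ecological correlations and the behavior of individuals. \emph{American Sociological Review}, 15, 1950.
\item B. Roos. Multinomial and Krawtchouk approximations to the generalized multinomial distribution. \emph{Theory of Probability and Its Applications}, 46, 2002.
\item D. Sheldon and T. Dietterich. Collective graphical models. \emph{NIPS}, 2011.
\item R. Singh, Q. Zhang, and Y. Chen. Learning hidden Markov models from aggregate observations. arXiv:2011.11236, 2020.
\item A. van der Plas. On the estimation of the parameters of Markov probability models using macro data. \emph{Annals of Statistics}, 11, 1983.
\item L. J. Vanegas, B. Eltzner, D. Rudolf, M. Dura, S. Lehnart, and A. Munk. Analyzing cross-talk between superimposed signals: vector norm dependent hidden Markov models and applications to ion channels. \emph{Annals of Applied Statistics}, 18, 2024.
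\item Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 2020.
\end{list}

\appendix
\section{Remaining Proofs}

\subsection{Proof of Equation \eqref{eq:loc}}\label{app:loc}

Choose $s_0\le C$ with $L(1-1/L)^{s_0}\le1/2$. Hoeffding's inequality, applied given $u_t$, shows that $\|u_{t+1}-F(u_t)\|_m\le Cm\eps$. Since $F$ is Lipschitz, $\|u_{t+s}-F^s(u_t)\|_m\le Cm\eps$ for $s\le s_0$. By (A2),
\[
\|u_{t+s_0}-\pi\|_m\le\tfrac12\|u_t-\pi\|_m+Cm\eps ,
\]
and the same holds at intermediate times with $L$ in place of $1/2$. Iterating proves the first bound. Under the stationary law the two norms in the display are equal, so they are at most $Cm\eps$.

For the second bound, combine $|u-\pi|\le|u-F^{s_0}(u)|+\frac12|u-\pi|$ with $|u-F^{s_0}(u)|\le C|u-F(u)|$. \qed

\subsection{Proof of Proposition~\ref{prop:proxy}}\label{app:proxy}

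\textbf{The Gaussian approximation.} Put $b=(F(\bar u)-\bar u)/\eps$, $J=\nabla F(\bar u)$ and $\Sigma=\kappa_2(0)$. Then $b$, $J$ and $\Sigma$ are bounded. So are $J^{-1}$, by (A3), and $\Sigma^{-1}$, by the positivity in (A1). Let $\cE_0$ be the transition operator of the autoregression
\begin{equation}\label{eq:AR}
\xi_{t+1}=b+J\xi_t+w_{t+1},\qquad w_{t+1}\sim\mathcal N(0,\Sigma)\text{ independent}.
\end{equation}
Define $\Gamma_0$ like $\Gamma$, with $\cE_0$ in place of $\cE$. Then
\[
\Gamma_0\prod_{s=1}^m\langle a_s,\zeta_s\rangle=\prod_{s=1}^m\langle a_s,J^s\xi\rangle+\text{terms of lower degree}.
\]
Since $J^{-1}$ is bounded, the leading term can be made any monomial of degree $m$ using bounded $a_s$. By induction on the degree, each monomial $\xi^\alpha$ of degree $m\le D_2$ equals $\Gamma_0\psi_\alpha$ for a bounded multi-affine $\psi_\alpha$ in $\zeta_1,\dots,\zeta_m$.

\textbf{The error of the approximation.} Write $p\in\cP_m$ if $p$ has bounded degree and, for every $l$, its coefficients of degree $l$ are $O(\eps^{\max(0,l-m)})$. Then $\cP_m\cP_{m'}\subset\cP_{m+m'}$ and $\eps\cP_{m+1}\subset\cP_m$.

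By \eqref{eq:kappa}, $\tilde\kappa_k$ differs from the $k$th conditional cumulant of \eqref{eq:AR} by an element of $\eps\cP_{k+1}$, and both lie in $\cP_k$. For $\xi^\beta$ of degree $m$, the moment--cumulant formula therefore gives
\begin{equation}\label{eq:grading}
\cE\xi^\beta\in\cP_m,\qquad \cE\xi^\beta-\cE_0\xi^\beta\in\eps\cP_{m+1}.
\end{equation}
In particular $\cE\cP_m\subset\cP_m$. Induction on the number of affine factors now gives
\begin{equation}\label{eq:psi}
\Gamma\psi_\alpha-\xi^\alpha\in\eps\cP_{m+1}\qquad\text{when $\xi^\alpha$ has degree }m\le D_2 .
\end{equation}

\textbf{Removing the error.} Suppose $p\in\eps^j\cP_{D_1+j}$. This means that its coefficients $p_\alpha$ of degree $l$ are $O(\eps^{\max(j,l-D_1)})$. Discard its terms of degree above $D_2$, which are $O(\eps^r)$, and let $\psi=\sum_\alpha p_\alpha\psi_\alpha$ over the remaining terms. By \eqref{eq:psi}, a term of degree $m$ leaves a residual whose coefficients of degree $l$ are $O(\eps^e)$, where
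\[
e=\max(j,m-D_1)+1+\max(0,l-m-1)\ge\max(j+1,l-D_1).
\]
Thus $p-\Gamma\psi$ is an element of $\eps^{j+1}\cP_{D_1+j+1}$ plus an error $O(\eps^r)$. Start with the given monomial and $j=0$, and apply this correction $r$ times. The sum of the resulting $\psi$ is the required proxy. \qed

\subsection{Proof of Proposition~\ref{prop:instrument}}\label{app:instrument}

Suppose $Y_t$ is $\cF_{t+m}$-measurable with $\|Y_t\|_2\le C$, and $m,m'\le C$. The variables $Y_t-\E[Y_t\mid\cF_{t-m'}]$ are centered. They are uncorrelated across realizations, and also at times more than $m+m'$ apart. At least $TK/2$ terms enter $\hat\E$, so
\begin{equation}\label{eq:average}
\big\|\hat\E\big[Y_t-\E[Y_t\mid\cF_{t-m'}]\big]\big\|_2\le C(TK)^{-1/2}.
\end{equation}
Each bound on an empirical average below follows from Markov's inequality for a bounded number of basis monomials, and then from linearity. With large enough constants they hold together with probability $0.95$.

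Since $h_t$ is $\cF_t$-measurable, \eqref{eq:average} and \eqref{eq:Gamma} give
\[
\hat\E\big[h_t\phi[t]\big]=\hat\E\big[h_t\,\Gamma\phi(\xi_t)\big]+O(\eta|\phi|).
\]
It remains to show that $c|p|\le|\hat\E[h_tp(\xi_t)]|\le C|p|$ for all $p$ of degree at most $q$. The upper bound follows from the moment bounds.

For the lower bound, put $\omega_s=z_s-b-Jz_{s-1}$. For $0\le k\le q$ let
\[
\Omega_{k,t}=\omega_{t-1}\otimes\omega_{t-3}\otimes\dots\otimes\omega_{t-2k+1},
\]
with $\Omega_{0,t}=1$. The factors use disjoint pairs of times, so the entries of $\Omega_{k,t}$ are bounded linear combinations of those of $h_t$.

Consider $\E[\Omega_{k,t}\,p(\xi_t)\mid\cF_{t-2q}]$. Averaging over the noise replaces each $z_s$ by $\xi_s$. By \eqref{eq:onestep} and \eqref{eq:grading}, replacing the dynamics by \eqref{eq:AR} changes the result by $O(\eps|p|(1+|\xi_{t-2q}|)^C)$. The factors then become independent innovations $w_{t-s}$, each of which enters $\xi_t$ as $J^sw_{t-s}$. Gaussian integration by parts evaluates the expectation as
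\[
B_k\,(\cE_0^{2q}\nabla^kp)(\xi_{t-2q}),\qquad B_k=\bigotimes_{s=1,3,\dots,2k-1}\Sigma(J^s)^\top .
\]
Each $B_k$ has a bounded inverse. Define $\Lambda(f)=\hat\E[(\cE_0^{2q}f)(\xi_{t-2q})]$. Using \eqref{eq:average} again,
\[
|\Lambda(\nabla^kp)|\le C\big|\hat\E[h_tp(\xi_t)]\big|+C\big(\eps+(TK)^{-1/2}\big)|p|\qquad(0\le k\le q).
\]

We have $\Lambda(1)=1$, and $\Lambda$ is bounded on monomials of degree at most $q$. Hence $\Lambda(\partial^\alpha p)$ equals $\alpha!\,p_\alpha$ plus a bounded combination of coefficients of higher degree. Solving from the top degree downward gives $|p|\le C\max_k|\Lambda(\nabla^kp)|$. Since $N,T\ge C$, the last term in the display can be absorbed. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

We build a signed measure $\tilde Q$ that is very close to $Q'$ and whose density with respect to $Q$ is easy to bound. Put $d_k=N^{1-k/2}|M_k-M'_k|$ and $d_*=\max_{k\le2S-1}d_k$. Since $H^2\le2$, we may assume that $d_*$ is below a small constant. Set
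\[
R=3(S+r+1),\qquad \nu=\lceil(S+r)\log_2N\rceil .
\]

\textbf{Higher moments.} For a unit vector $v$, the numbers $\langle M_k-M'_k,v^{\otimes k}\rangle$ are the moments of a signed measure of mass zero on at most $2S$ points of $[-1,1]$. Reduce $x^k$ modulo the monic polynomial that vanishes at these points. For $k\le R$, this bounds the $k$th moment by a constant times the largest of the first $2S-1$. The tensors are symmetric, so it follows that $d_k\le Cd_*$ for all $k\le R$. We also have the trivial bound $d_k\le C\eps$ for $3\le k\le R$.

\textbf{The signed measure.} Let $n=Nu$, and choose a state $i_0$ with $n(i_0)\ge N/S$. The generating function of $Q$ is $\Phi(x)=\prod_i(P_i\cdot x)^{n(i)}$. Put $\ell=P_{i_0}\cdot x$ and $w_j=x_j/\ell-1$. By homogeneity and \eqref{eq:pgf}, $\Phi'/\Phi=e^{\Psi(w)}$ for small $w$, where
\[
\Psi(w)=N\sum_{k\ge1}\frac{(-1)^{k-1}}k\langle M'_k-M_k,w^{\otimes k}\rangle .
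\]
Let $\Psi_R$ be the sum of the terms with $k\le R$, and let $B=\sum_{j=0}^\nu\Psi_R^j/j!$. Its degree in $w$ is at most $R\nu\le n(i_0)/2$. Thus $\Phi B$ is a homogeneous polynomial of degree $N$ in $x$. Its coefficients define $\tilde Q$.

\textbf{Distance to $Q'$.} We bound $|\Phi'-\Phi B|$ on the torus $|x_j|=1$. By homogeneity take $x_1=1$, and put $s=\max_j|x_j-1|$. Every row $p$ of either matrix satisfies
\[
|p\cdot x|^2=1-\sum_{j<l}p_jp_l|x_j-x_l|^2\le1-s^2/L^2 .
\]

Suppose $s>N^{-2/5}$. Then $|\Phi'|$ and $|\Phi/\ell^{R\nu}|$ are at most $\exp(-cN^{1/5})$, while $|\ell^{R\nu}B|\le(CN)^\nu$. Both $\Phi'$ and $\Phi B$ are therefore $O(N^{-S-r})$.

Suppose instead that $s\le N^{-2/5}$. Then $|w|\le Cs$ and $|\Psi-\Psi_R|\le CN^{1-2(R+1)/5}$, so
\[
|\Phi'-\Phi e^{\Psi_R}|=|\Phi'|\,|1-e^{\Psi_R-\Psi}|\le CN^{-S-r}.
\]
Also $|\Psi_R|\le Cd_*(\sqrt N s+Ns^2)+CNs^3\le1+Cd_*Ns^2$. Since $d_*$ is small,
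\[
|\Phi|\,|e^{\Psi_R}-B|\le e^{-Ns^2/(2L^2)}\,2^{-\nu}e^{2|\Psi_R|}\le CN^{-S-r}.
\]

Each of the at most $(N+1)^S$ coefficients of $\Phi'-\Phi B$ is bounded by the supremum on the torus. Hence
\begin{equation}\label{eq:l1}
\sum|Q'-\tilde Q|\le CN^{-r}.
\end{equation}

\textbf{Distance to $Q$.} Under $P$, let $Y$ be the next count vector, and let $X_1,\dots,X_{n(i_0)}$ be the next states of the individuals now in state $i_0$. The function $f_j(X)=\mathbf 1\{X=j\}/P_{i_0j}-1$ is centered, is bounded by $L$, and satisfies $\E[f_j(X)x_X]=\ell w_j$.

To a monomial $w_{j_1}\cdots w_{j_m}$, associate the average $U$ of $f_{j_1}(X_{a_1})\cdots f_{j_m}(X_{a_m})$ over ordered tuples of distinct individuals. Then
\[
\E[Ux^Y]=\Phi(x)\,w_{j_1}\cdots w_{j_m}.
\]
Two terms of the average are uncorrelated unless they use the same set of individuals. Therefore
\[
\E U^2\le L^{2m}\binom{n(i_0)}m^{-1}\le(Cm/N)^m .
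\]
Extend the association linearly, and let $U_B$ correspond to $B$. Then $\tilde Q/Q=\E[U_B\mid Y]$.

The degree-$k$ coefficients of $\Psi_R$ have absolute sum at most $Cd_kN^{k/2}$, and the monomials of $\Psi_R^j$ have degree at most $Rj$. The statistic associated with $\Psi_R^j$ thus has $L^2$ norm at most $b_j^{\,j}$, where
\[
b_j=C\sum_{k=1}^Rd_k\,j^{k/2}.
\]
We have $b_j\le Cd_*j^{R/2}$. For $j\le\nu$ we also have $b_j\le Cd_*j+C\eps j^{R/2}\le j/10$. Using the first bound for one factor and the second for the others,
\begin{equation}\label{eq:l2}
\|\tilde Q/Q-1\|_{L^2(Q)}\le\sum_{j=1}^\nu\frac{b_j^{\,j}}{j!}\le Cd_*\sum_{j\ge1}\frac{j^{R/2}(j/10)^{j-1}}{j!}\le Cd_* .
\end{equation}

\textbf{Conclusion.} Let $\tilde Q_+$ be the positive part of $\tilde Q$. Pointwise,
\[
\Big(\sqrt Q-\sqrt{\tilde Q_+}\Big)^2\le\frac{(Q-\tilde Q)^2}{Q},\qquad
\Big(\sqrt{\tilde Q_+}-\sqrt{Q'}\Big)^2\le|\tilde Q-Q'| .
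\]
The triangle inequality, \eqref{eq:l1} and \eqref{eq:l2} give $H^2(Q,Q')\le Cd_*^2+CN^{-r}$. \qed

\end{document}
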